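\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}

\title{Sharp Optimality Certificates for Budget-Constrained Integer Programs with Total Variation-like Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Leyffer, and Bakenhus showed that unit shifts of connected vertex sets certify optimality for integer programs with a total variation-like regularizer. Their certificate has exponential size, and it fails under a budget constraint. We extend it to every integer-valued separable convex budget, with a sharp bound on the number of shifts that must be combined. We then consider $n$-vertex square grids with Gaussian noise in the costs and a volume or trust-region budget. With high probability, and for all budgets at once, a point that cannot be improved within $\ell_1$ distance $O(\log n)$ is globally optimal. This order is best possible. Moreover, an exact optimum can be computed with $O(n\log^4n)$ operations. These results hold at every fixed positive noise level for the total variation with piecewise smooth data, and at large noise levels for general convex data.
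\end{abstract}

\section{Introduction}

The subject of this paper is the integer program
\begin{equation}\label{eq:P}
\begin{aligned}
\min_x\quad & J(x):=\sum_{v\in\V}F_v(x_v)+\sum_{uv\in\E}G_{uv}(x_u-x_v)\\
\text{s.t.}\quad & H(x):=\sum_{v\in\V}H_v(x_v)\le\Delta,\qquad x\in X:=\{0,\dots,Q\}^{\V},
\end{aligned}
\end{equation}
where $(\V,\E)$ is a graph with $n$ vertices and all of $F_v,G_{uv},H_v$ are convex.

Call $\pm\chi_S$ a \emph{connected move} if $S$ induces a connected subgraph. Yang, Leyffer, and Bakenhus \cite[Theorem 1]{YLB} prove that the connected moves give the Graver basis of the system $x_u-x_v=a_{uv}$, $uv\in\E$. Consequently, if the budget constraint is omitted, every nonoptimal point is improved by a connected move. This certificate has two limitations. It is invalid once the budget is present, so the full problem is treated in \cite{YLB} by a heuristic. It also contains exponentially many moves, some of which change every vertex.

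We remove the first limitation on every graph, for integer-valued budgets. On grids with noisy costs we show much more: moves of logarithmic size suffice, with or without the budget, and the full problem can be solved exactly in nearly linear time.

\paragraph{Related Work.}
Without a budget, \eqref{eq:P} is an $L^\natural$-convex problem solvable by minimum cuts \cite{KS,Murota}. With a trust-region budget it is polynomial on paths for fixed $Q$ \cite{SM}. On square grids it is at least as hard as minimum bisection of grid subgraphs \cite{MS}, for which no polynomial algorithm is known, and recent exact methods use branch-and-bound \cite{BMMS}.

Aprile et al.\ \cite{Aprile}, following Eisenbrand and Weismantel \cite{EW}, bound the number of circuits needed to reach an optimum when a totally unimodular system has additional linear rows. For a linear budget, our worst-case bound follows from this line of reasoning and Lambert's lemma \cite{Lambert}. What we add there is the extension to nonlinear budgets with no loss in the constant.

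The analysis of noisy problems uses the exponential decay of correlations in the planar random field Ising model, proved by Ding and Xia \cite{DX} and by Aizenman, Harel, and Peled \cite{AHP}. Their theorem assumes a constant mean field. To allow images with edges, we adapt the perturbation and bootstrap arguments of \cite{DX}. Percolation arguments at strong disorder are standard; see \cite{HLPRW} for an algorithmic use. The idea that a random knapsack problem has a core of logarithmically many nearly tied items comes from \cite{Lueker,GM}. In our setting the items are overlapping vertex sets with dependent costs.

\paragraph{Noisy Image Reconstruction.}
Suppose an image $m\in[0,Q]^{\V}$ is observed as $m-\frac\sigma2\xi$, where $\xi$ is standard Gaussian. Up to a constant, the squared fidelity term at $v$ is $(x_v-m_v)^2+\sigma\xi_vx_v$. The regularizer is $G_{uv}=\alpha|\cdot|$, and the budget bounds the volume $\sum_vx_v$.

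\paragraph{Trust-Region Subproblem with a Noisy Gradient.}
Here the cost at $v$ is $(c_v+\sigma\xi_v)x_v$, the regularizer is the same, and the budget bounds $\|x-\hat x\|_1$ for a given center $\hat x$. These are noisy versions of the two applications in \cite{YLB}.

\paragraph{Terminology and Notation.}
A \emph{unit step} changes one coordinate by $\pm1$ and stays in $X$. As in \cite{YLB}, a feasible $x$ is \emph{$k$-optimal} if no feasible $y$ with $\|y-x\|_1\le k$ has a smaller objective. Vectors $g_1,\dots,g_m$ are \emph{conformal} if the numbers $(g_i)_v$ weakly share a sign for each vertex $v$, and the numbers $(g_i)_u-(g_i)_v$ do so for each edge $uv$. The \emph{increments} of a function $\phi$ are the differences $\phi(t)-\phi(t-1)$. For $\mu\ge0$, put $J_\mu=J+\mu H$. We use the standard inequalities \cite{Murota}
\begin{align}
J_\mu(x\vee y)+J_\mu(x\wedge y)&\le J_\mu(x)+J_\mu(y),\label{eq:sub}\\
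J_\mu(\lceil\tfrac{x+y}2\rceil)+J_\mu(\lfloor\tfrac{x+y}2\rfloor)&\le J_\mu(x)+J_\mu(y).\label{eq:mid}
\end{align}

\paragraph{Outline of Contributions.}
Section \ref{sec:worst} proves Theorem \ref{thm:worst}, a sharp certificate for \eqref{eq:P} that reduces to the one in \cite{YLB} when $H=0$. Section \ref{sec:noise} proves our main result, Theorem \ref{thm:main}, which gives the logarithmic certificate, a matching lower bound, and the exact algorithm.

\section{Structure in Budget-Constrained Problems}\label{sec:worst}

A budget can force several connected moves to be made together. The next theorem says how many.

\begin{theorem}\label{thm:worst}
Suppose each $H_v$ is integer valued on $\{0,\dots,Q\}$, and let $L_v$ be its largest absolute increment. Put $\Lambda=\max\{1,\sum_vL_v\}$. Every feasible nonoptimal point of \eqref{eq:P} has a feasible improving move that is a conformal sum of at most $\Lambda$ connected moves.

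For the volume budget $\Lambda=n$, and on every connected graph with $n\ge2$ there is an instance that requires $n$ connected moves.
\end{theorem}

The proof uses the following form of Lambert's lemma \cite{Lambert}.

\begin{lemma}\label{lem:lambert}
Let $a,b\in\Z_{\ge0}$, and let $w_1,\dots,w_m\in[-b,a]$ be integers with sum $T$. The indices can be partitioned into blocks of size at most $\max\{1,a+b\}$ so that each block sum lies weakly between $0$ and $T$.
\end{lemma}
\begin{proof}
If $ab=0$, use singletons. Otherwise append $|T|$ copies of $-\operatorname{sgn}T$ and split the resulting list into minimal zero-sum lists. Order each list by taking a nonnegative term when the current sum is at most $0$ and a negative term otherwise. The nonempty partial sums lie in $(-b,a]$, and they are distinct by minimality. Each list therefore has at most $a+b$ terms. Now delete the appended terms.
\end{proof}

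\begin{proof}[Proof of Theorem \ref{thm:worst}]
Let $x,y$ be feasible with $J(y)<J(x)$. For every $t\ge1$, take $\chi_S$ for each component $S$ of $\{y-x\ge t\}$ and $-\chi_S$ for each component $S$ of $\{y-x\le-t\}$. These connected moves $g_1,\dots,g_m$ are conformal and sum to $y-x$. Write $g_I=\sum_{i\in I}g_i$.

We first bound $H(x+g_I)$ by an additive function of $I$. Fix $v$ with $d=|y_v-x_v|>0$. Let $\theta_v=H_v(y_v)-H_v(x_v)$ and $c=\lfloor\theta_v/d\rfloor$. Give each of the $d$ moves containing $v$ a charge $c$ or $c+1$, so that the charges total $\theta_v$. Any $s$ of these charges sum to at least
\[
\max\{sc,\ \theta_v-(d-s)(c+1)\}.
\]
The successive changes $\delta_1\le\dots\le\delta_d$ of $H_v$ on the way from $x_v$ to $y_v$ are integers. Either $\delta_s\le c$, or all later changes are at least $c+1$. In both cases $\delta_1+\dots+\delta_s$ is at most the displayed quantity. If $w_i$ is the total charge of $g_i$, it follows that
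\[
H(x+g_I)\le H(x)+\sum_{i\in I}w_i,\qquad \sum_{i=1}^mw_i=H(y)-H(x).
\]
The charges from $v$ weakly have the sign of $\theta_v$ and have absolute value at most $L_v$. Thus $w_i\in[-b,a]$, where $a=\sum_{\theta_v>0}L_v$ and $b=\sum_{\theta_v<0}L_v$.

Lemma \ref{lem:lambert} gives blocks $I$ of size at most $\Lambda$ with $H(x+g_I)\le\max\{H(x),H(y)\}$. Each $x+g_I$ lies between $x$ and $y$, so it is feasible. Convex functions are superadditive along conformal sums \cite{MSW}, so
\[
\sum_I\bigl(J(x+g_I)-J(x)\bigr)\le J(y)-J(x)<0.
\]
Hence some block improves $x$.

For sharpness, choose a vertex $v$ whose deletion leaves the graph connected. Let $Q=\Delta=n-1$, $F_v(t)=-nt$, and $F_u(t)=-(n-1)t$ for $u\ne v$. Use the edge function $0$ at $v$ and $n^2|\cdot|$ elsewhere. A feasible point that is not constant on $\V\setminus\{v\}$ has positive cost. The only feasible point better than $\chi_{\V\setminus\{v\}}$ is therefore $(n-1)\chi_{\{v\}}$. Between these points $x_v-x_u$ changes by $n$, while one connected move changes it by at most $1$.
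\end{proof}

\section{Logarithmic Certificates for Noisy Problems}\label{sec:noise}

From now on the graph is the $N\times N$ grid, with $n=N^2$, and
\[
J(x)=\sum_v\bigl(F_v(x_v)+\sigma\xi_vx_v\bigr)+\sum_{uv}G_{uv}(x_u-x_v),\qquad H(x)=\|x-\hat x\|_1 .
\]
The $\xi_v$ are independent standard Gaussians, while $F$, $G$, and $\hat x\in X$ are deterministic. Taking $\hat x=0$ gives the volume budget. We may assume that $\Delta$ is a nonnegative integer.

Write $f_v(t)$ and $h_v(t)\in\{\pm1\}$ for the increments of $F_v$ and $H_v$. Fix $Q\ge1$ and $M,\alpha,\sigma>0$. Assume that $|f_v(t)|\le M$, that all increments of $G_{uv}$ lie in $[-\alpha,\alpha]$, and that one of the following holds.
\begin{itemize}
\item[(A)] $\sigma\ge c_0Q\alpha$, where $c_0$ is an absolute constant.
\item[(B)] $G_{uv}=\alpha|\cdot|$, and for some fixed integer $R\ge R_0(Q,\alpha,\sigma)$ the edges of every $R\times R$ square satisfy
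\begin{equation}\label{eq:var}
\sum_{uv}\Bigl(|\hat x_u-\hat x_v|+\max_t|f_u(t)-f_v(t)|\Bigr)\le R^{3/2}.
\end{equation}
\end{itemize}
Case (B) allows any $\sigma>0$. Suppose the data are sampled from fixed bounded functions on the unit square that are Lipschitz away from finitely many smooth curves. The left side of \eqref{eq:var} is then $O(R+R^2/N)$, so (B) holds for a suitable $R$ and all large $N$.

Throughout, $n$ is sufficiently large. The positive constants $C,c$ and all implied constants depend only on $Q,M,\alpha,\sigma,R$.

\begin{theorem}\label{thm:main}
Under (A) or (B), the following hold with probability at least $1-n^{-1/3}$.
\begin{enumerate}
\item[(i)] For every $\Delta$, every $C\log n$-optimal point of \eqref{eq:P} is globally optimal.
\item[(ii)] Without the budget, the $n^{O(1)}$ connected moves with $|S|\le C\log n$ form an optimality certificate.
\item[(iii)] For every $\Delta$, Algorithm \ref{alg} finds a global optimum with $O(n\log^4n)$ arithmetic operations and comparisons.
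\item[(iv)] If $G_{uv}=\alpha|\cdot|$ and $\Delta\ge nQ$, some $c\log n$-optimal point is not globally optimal.
\end{enumerate}
\end{theorem}

Noise is necessary. If $\sigma=0$, $G_{uv}=\alpha|\cdot|$, and $F_v(t)=-\alpha t/n$, every move that improves $x=0$ changes all $n$ vertices.

The proof has three parts. We show that local data determine the minimizer of $J_\mu$ outside small clusters. We then find cheap unit steps that repair the budget, and show that few vertices take part in any comparably cheap change. Finally, we deduce that a locally optimal point and a global optimum both lie close to the same minimizer of $J_\mu$.

\subsection{Stable Vertices}

Tile $\Z^2$ by equal squares, called \emph{cells}. Let $K^*$ be the union of the $3\times3$ array of cells centered at $K$. Two cells $K,K'$ are \emph{linked} if $K^*$ and $(K')^*$ intersect. A set of cells is linked if it is connected under this relation. Each cell is linked to $24$ others, so by the usual count of connected subgraphs it lies in at most $(24e)^q$ linked sets of size $q$. Put $p_0=(96e^2)^{-18}$.

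\begin{lemma}\label{lem:peierls}
Suppose each of $m$ cells $K$ is marked with probability at most $p_0$, according to the noise in $K^*$ only. Any $q$ given cells are all marked with probability at most $p_0^{q/9}$. With probability at least $1-me^{-q}$, fewer than half the cells are marked in every linked set of size at least $q$.
\end{lemma}
\begin{proof}
Cells in one residue class modulo $3$ have independent marks, which proves the first claim. The second fails with probability at most $m\sum_{j\ge q}(24e)^j2^jp_0^{j/18}\le me^{-q}$.
\end{proof}

Let $B(v,r)$ be the set of grid vertices within $\ell_\infty$ distance $r$ of $v$. The constants $\ell\ge1$ and $\eta>0$ in the next definition are chosen in Proposition \ref{prop:stable}. The greatest and least minimizers exist by \eqref{eq:sub}.

\begin{definition}
Let $x^+$ be the greatest minimizer of $J_\mu(x)-2\eta\sum_ux_u$ among points equal to $Q$ outside $B(v,\ell)$. Let $x^-$ be the least minimizer of $J_\mu(x)+2\eta\sum_ux_u$ among points equal to $0$ outside $B(v,\ell)$. The vertex $v$ is \textbf{stable at $\mu$} if $x^+_v=x^-_v$. This common value is its \textbf{stable value}.
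\end{definition}

\begin{lemma}\label{lem:compare}
Let $v$ be stable at $\mu$, and let $P$ be separable with increments in $[-2\eta,2\eta]$. If $x$ minimizes $J_\mu+P$ with respect to the coordinates in $B(v,\ell)$, then $x_v$ is the stable value.

Moreover, let $\rho_\mu(x)$ count the vertices stable at $\mu$ where $x$ differs from the stable value. If $|\mu'-\mu|\le\eta$, then
\begin{equation}\label{eq:sharp}
J_{\mu'}(x)\ge\min_XJ_{\mu'}+\eta\rho_\mu(x)\qquad(x\in X).
\end{equation}
\end{lemma}
\begin{proof}
Put $J^+(x)=J_\mu(x)-2\eta\sum_ux_u$. The function $J_\mu+P-J^+$ is nondecreasing, so \eqref{eq:sub} gives
\[
J^+(x\vee x^+)-J^+(x^+)\le J^+(x)-J^+(x\wedge x^+)\le(J_\mu+P)(x)-(J_\mu+P)(x\wedge x^+)\le0 .
\]
Since $x^+$ is the greatest minimizer, $x\le x^+$. Symmetrically, $x\ge x^-$.

Now take $P=(\mu'-\mu)H-\eta\rho_\mu$. By the first claim, a global minimizer of $J_{\mu'}-\eta\rho_\mu$ has $\rho_\mu=0$. This proves \eqref{eq:sharp}.
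\end{proof}

\begin{prop}\label{prop:stable}
Under (A) or (B), there are constants $\ell,\eta$ such that, for every $\mu\ge0$, each cell of side $2\ell$ contains an unstable vertex with probability at most $p_0$.
\end{prop}

Case (B) requires some facts about binary problems. For $a\in\R^{\V}$, let $E_a(S)=\sum_{v\in S}a_v+\alpha|\delta(S)|$, where $\delta(S)$ is the edge cut of $S$. For $B\subset\V$, let $S_B^+(a)$ be the greatest minimizer of $E_a$ among sets containing $\V\setminus B$. Let $S_B^-(a)$ be the least minimizer among subsets of $B$, and put $D_B(a)=S_B^+(a)\setminus S_B^-(a)$. These sets depend only on $a|_B$. The comparison in Lemma \ref{lem:compare} shows that $S_B^-\subset S_B^+$, that both sets shrink as $a$ increases, and that $D_B$ shrinks as $B$ grows.

The zero-temperature case of \cite[Theorem 1.1]{AHP} (see also \cite{DX}) gives the following. On $\Z^2$, if $a_v=m_0+\sigma\xi_v$ for a constant $m_0$, then
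\begin{equation}\label{eq:AHP}
\PP\bigl(v\in D_{B(v,r)}(a)\bigr)\le C_*e^{-c_*r},
\end{equation}
where $C_*,c_*>0$ depend only on $\alpha/\sigma$ and not on $m_0$.

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Put $a_v(t)=f_v(t)+\mu h_v(t)+\sigma\xi_v$, which is nondecreasing in $t$.

Under (A), take $\ell=1$ and $\eta=\alpha$. If $|a_v(t)|>6\alpha$ for all $t$, then both $x_v^+$ and $x_v^-$ equal the number of $t$ with $a_v(t)<0$. A cell therefore contains an unstable vertex with probability at most $20Q\alpha/\sigma$, and $c_0=20/p_0$ suffices.

Under (B), take $\ell=10R$. Fix a vertex $o$ and a level $t$, and write $a=a(t)$. Let
\[
B_i=B(o,iR),\qquad A_i=B_{i+1}\setminus B_i,\qquad \pi_i=\PP(o\in D_{B_i}(a)).
\]
In Steps 1--3 we show that $R^2\pi_{10}\to0$ as $R\to\infty$. In these steps the implied constants depend only on $\alpha$ and $\sigma$. We use the fact that translating the Gaussian vector $a$ by $w$ changes any probability by at most $\|w\|_2/\sigma$.

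\emph{Step 1: Disagreement paths often visit places where the data vary.}
Use cells of side $r$, and let $0<\delta<1$. Call $K$ \emph{flat} if $K^*$ and its neighboring vertices lie in the grid and the sum in \eqref{eq:var}, taken over $K^*$, is at most $\delta$. In that case $\hat x$ is constant on $K^*$, and the mean of $a$ varies there by at most $\delta$.

Mark $K$ if it is flat and meets $D_{K^*}(a)$. By \eqref{eq:AHP}, this has probability at most $r^2C_*e^{-c_*r}+3r\delta/\sigma$. Fix $r$ and then $\delta$ so that this is at most $p_0$. Let $Z$ be the set of vertices of $B_{10}$ in nonflat cells. Covering a neighborhood of $B_{10}$ by $O(1)$ overlapping $R\times R$ squares gives $|Z|=O(R^{3/2})$; the grid boundary contributes only $O(R)$.

Let $q=\lceil R/(2r)\rceil$, and let $\mathcal A$ be the event in Lemma \ref{lem:peierls} for the cells meeting $B_{10}$. Then $\PP(\mathcal A^c)=O(R^2e^{-q})$. For $1\le i\le9$, consider a path in $D_{B_{i+1}}(a)$ from $o$ to $\V\setminus B_{i+1}$. It has a subpath crossing the annulus between radii $iR+2r$ and $(i+1)R-2r$. For $R\ge8r$, this subpath meets a linked set of at least $q$ cells, each with $K^*\cap\V\subset A_i$. Every flat cell among them is marked, because $D_{B_{i+1}}\subset D_{K^*}$. On $\mathcal A$, the path therefore has more than $q/2$ vertices in $Z\cap A_i$.

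\emph{Step 2: A small shift removes the disagreement.}
Put $B=B_{i+1}$, $\lambda=(\log R)^2/R$, and $w=\lambda\chi_{Z\cap A_i}$. We claim that, almost surely on $\mathcal A$, the vertex $o$ is not in both $D_B(a)$ and $D_B(a+w)$.

Suppose it is. With $S^+=S_B^+(a+w)$ and $S^-=S_B^-(a)$, we then have
\[
o\in W:=S^+\setminus S^-\subset D_B(a).
\]
The minimizers are almost surely unique. For nonempty $T\subset W\cap B$, removing $T$ from $S^+$ and adding $T$ to $S^-$ therefore both strictly increase the respective energies. In the sum of these two increases, the vertex terms give $-w(T)$. An edge from $T$ to $u\notin T$ gives $2\alpha(\chi_{S^+}(u)-\chi_{S^-}(u))$. Hence
\begin{equation}\label{eq:growth}
w(T)<2\alpha\cdot\#\{\text{edges from $T$ to $W\setminus T$}\}.
\end{equation}

Let $T_j$ be the set reachable from $o$ by paths in $W$ with at most $j$ vertices in $Z\cap A_i$. Put $n_j=|T_j\cap Z\cap A_i|$. For $0\le j\le q/2$, Step 1 gives $T_j\subset B$. Every edge from $T_j$ to $W\setminus T_j$ ends in $T_{j+1}\cap Z\cap A_i$. Since degrees are at most $4$, inequality \eqref{eq:growth} yields
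\[
\lambda n_j<8\alpha(n_{j+1}-n_j).
\]
Thus $n_1\ge1$ and $|Z|\ge(1+\lambda/(8\alpha))^{\lfloor q/2\rfloor}=\exp(\Omega(\log^2R))$. This is impossible for large $R$.

\emph{Step 3: Iterating over nine annuli.}
On a line $a+sw$, the values of $s$ with $o\in D_B(a+sw)$ form an interval, by monotonicity of $S_B^\pm$. The event $\{o\in D_B(a)\setminus D_B(a+w)\}$ therefore occupies an interval of length at most $1$ on each such line. It is empty if $w=0$. Otherwise, given the component of $a$ orthogonal to $w$, it has probability at most $\|w\|_2/\sigma$. It also requires $o\in D_{B_i}(a)$, which that component determines. By Step 2,
\[
\pi_{i+1}\le\frac{\|w\|_2}{\sigma}\pi_i+\PP(\mathcal A^c),\qquad \|w\|_2=O(R^{-1/4}\log^2R).
\]
Consequently $\pi_{10}=O(R^{-9/4}\log^{18}R)$, uniformly in $o$, $t$, and $\mu$.

\emph{Step 4: Returning to $Q$ levels.}
We have $J_\mu(x)=J_\mu(0)+\sum_{t=1}^QE_{a(t)}(\{x\ge t\})$, and the extremal binary minimizers are nested in $t$. The level sets of $x^+$ and $x^-$ are therefore $S^+_{B_{10}}(a(t)-2\eta)$ and $S^-_{B_{10}}(a(t)+2\eta)$. Undoing the two translations gives
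\[
\PP(o\text{ is unstable})\le\sum_t\bigl(\PP(x_o^+\ge t)-\PP(x_o^-\ge t)\bigr)\le Q\Bigl(\max_t\pi_{10}+\frac{4\eta(2\ell+1)}{\sigma}\Bigr).
\]
Choose $R_0$ large, and then $\eta$ small in terms of $R$, so that this is at most $p_0/(4\ell^2)$.
\end{proof}

From now on cells have side $2\ell$. A cell is marked at $\mu$ if it contains an unstable vertex, and a \emph{cluster} is a maximal linked set of marked cells. Put
\[
\mu_1=\sigma\sqrt{\tfrac32\log n},\quad \M=[0,\mu_1]\cap\tfrac1n\Z,\quad q_0=\lceil4\log n\rceil,\quad \kappa=4\ell^2q_0,\quad \beta=\frac1{8\ell^2}.
\]
A connected vertex set $S$ meets a linked set of at least $|S|/(4\ell^2)$ cells. By Lemma \ref{lem:peierls}, for each $\mu\in\M$ the following holds with probability at least $1-n^{-3}$.
\begin{itemize}
\item[(S)] Every cluster has fewer than $q_0$ cells, and every connected $S$ with $|S|\ge\kappa$ contains at least $\beta|S|$ stable vertices.
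\end{itemize}
For $\mu\in\M$, let $z$ denote the almost surely unique minimizer of $J_\mu$.

\begin{lemma}\label{lem:pieces}
Assume (S). For every $x\in X$, the set $\{x\ne z\}$ can be partitioned into pieces $P_i$ of size at most $\kappa$ such that the restrictions $g_i$ of $z-x$ to $P_i$ satisfy
\[
\sum_i\bigl(J_\mu(x)-J_\mu(x+g_i)\bigr)\ge\tfrac12\bigl(J_\mu(x)-J_\mu(z)\bigr).
\]
\end{lemma}
\begin{proof}
Each component of $\{x\ne z\}$ with fewer than $\kappa$ vertices is one piece. Let the other components have $L$ vertices in total. By (S) and \eqref{eq:sharp}, $J_\mu(x)-J_\mu(z)\ge\eta\beta L$.

Cut these components along a square tiling of side $b=\lceil8\alpha Q/(\eta\beta)\rceil$, noting that $b^2\le\kappa$ for large $n$. By averaging, some translate of the tiling cuts at most $2L/b$ of their edges. The effects of the $g_i$ on $J_\mu$ are additive, up to an error of at most $2\alpha Q$ for each cut edge. The total error is at most $\eta\beta L/2$.
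\end{proof}

\subsection{Fillers and Near Ties}

Fix $\mu\in\M$ and put $\mu_0=M+6\alpha+2$. We define a reference point $\tilde x$ and a set of \emph{pinned} vertices as follows.
\begin{itemize}
\item If $\mu\le\mu_0$, then $\tilde x=0$, and $u$ is pinned when $\sigma\xi_u>2\mu_0$.
\item If $\mu>\mu_0$, then $\tilde x=\hat x$, and $u$ is pinned when $|\sigma\xi_u|<\mu-\mu_0+1$.
\end{itemize}
Each vertex is pinned with probability at least $c$. At a pinned vertex $u$, any unit step toward $\tilde x_u$ lowers $J_\mu$ by more than $2\alpha+1$, whatever the other coordinates are.

When the neighbors of $v$ agree with $\tilde x$, the increments of $J_\mu$ in coordinate $v$ have the form $\sigma\xi_v+b_v(t)$. Here $b_v(t)-\mu h_v(t)$ is deterministic, nondecreasing, and bounded in absolute value by $M+4\alpha$. Choose $t_v$ to minimize $|b_v(t)|$, and put
\[
\varphi_v=\exp\Bigl(-\frac{b_v(t_v)^2}{2\sigma^2}\Bigr),\qquad \tau=\frac{C_1\log n}{\sum_v\varphi_v},
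\]
where $C_1$ is fixed in the next lemma. Since $\mu\le\mu_1$,
\begin{equation}\label{eq:tau}
2/n<\tau\le n^{-1/4+o(1)}.
\end{equation}
In particular, within distance $O(\tau\log n)$ of any $-b_v(t)$, the density of $\sigma\xi_v$ varies by at most a factor $2$.

Suppose all neighbors of $v$ are pinned. Call $v$ a \emph{lowering filler} if $h_v(t_v)(\sigma\xi_v+b_v(t_v))$ lies in $(-\tau,-\tau/2)$, and a \emph{raising filler} if it lies in $(\tau/2,\tau)$.

\begin{lemma}\label{lem:fill}
For large $C_1$, with probability at least $1-n^{-3}$, there are $(Q+5)\kappa+4$ pairwise nonadjacent fillers of each type.

Suppose $x$ agrees with $\tilde x$ on the neighbors of a filler $v$, and no unit step at $v$ lowers $J_\mu(x)$ by more than $1/n$. If $v$ is lowering, some unit step at $v$ decreases $H$ and changes $J_\mu$ by less than $\tau$. If $v$ is raising and $\mu\ge\tau$, some unit step at $v$ increases $H$ and changes $J_\mu$ by less than $\tau$.
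\end{lemma}
\begin{proof}
The vertex $v$ is a filler of a given type with probability at least $c\tau\varphi_v$. These events are independent within a residue class of $\Z^2$ modulo $3$. In some class the expected number is at least $cC_1\log n/9$, so the Chernoff bound proves the first claim.

For the second, write $t=t_v$. By reflection we may assume $h_v(t)=1$, so that $t>\hat x_v$. At a lowering filler we have $x_v\ge t$, since otherwise the step up would lower $J_\mu$ by more than $\tau/2$. The step down then has the required properties.

At a raising filler we similarly have $x_v<t$, so the step up costs less than $\tau$. If $x_v<\hat x_v$, it would cost less than $\tau-2\mu\le-\tau$, which is excluded. Hence this step increases $H$.
\end{proof}

\begin{lemma}\label{lem:core}
With probability at least $1-2n^{-3}$, property (S) holds and there is a set $U$ with $|U|=O(\log n)$ such that
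\begin{equation}\label{eq:core}
J_\mu(y)-J_\mu(z)\ge4Q\tau\,\bigl|\{y\ne z\}\setminus U\bigr|\qquad(y\in X).
\end{equation}
\end{lemma}
\begin{proof}
Call a connected set $S$ \emph{cheap} if some $y$ that differs from $z$ exactly on $S$ has $J_\mu(y)-J_\mu(z)<4Q\tau|S|$. Let $U$ be the union of the cheap sets. The components of $\{y\ne z\}$ contribute additively and nonnegatively to $J_\mu(y)-J_\mu(z)$, so \eqref{eq:core} holds. It remains to bound $|U|$.

Assume (S). By \eqref{eq:sharp}, changing a connected $S$ costs at least $\eta\beta|S|$ if $|S|\ge\kappa$, and at least $\eta$ if $S$ contains a stable vertex. By \eqref{eq:tau}, cheap sets therefore consist of unstable vertices. In particular, each lies in one cluster.

\emph{A local event.}
Let $Y$ be a linked set of $q<q_0$ cells. Put $Y^*=\bigcup_{K\in Y}K^*$ and $\theta=16Q\ell^2q\tau$. The \emph{local problem} is to minimize $J_\mu$ over points that vanish outside $Y^*$. It has a \emph{near tie at $v$} if two such points, both within $\theta$ of the minimum, differ at $v$. Let $\mathcal N_Y$ be the event that all cells of $Y$ are marked and there is a near tie at some vertex in these cells. This event depends only on the noise in $Y^*$.

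Suppose a cluster $Y$ contains a cheap set $S$, with witness $y$. Let $T\supset S$ be the component of unstable vertices containing $S$. Every outside neighbor $u$ of $T$ is stable and has $B(u,\ell)\subset Y^*$. By Lemma \ref{lem:compare}, the local minimizer agrees with $z$ at all these neighbors. Replacing its values on $T$ by those of $z$ keeps it optimal, and replacing them by those of $y$ costs less than $\theta$. Hence $\mathcal N_Y$ occurs.

\emph{Its probability.}
Fix $v$ in a cell of $Y$ and condition on all noise except $\xi_v$. By \eqref{eq:mid}, the optimal local value subject to $x_v=t$ is convex in $t$. Its increments are $\sigma\xi_v+b'(t)$, where $b'$ does not depend on $\xi_v$ and $|b'(t)-\mu h_v(t)|\le M+4\alpha$. If all neighbors of $v$ are pinned, then $b'=b_v$.

A near tie forces one of these increments into $[-\theta,\theta]$. Its conditional probability is thus at most $C\theta\varphi_v$ when all neighbors are pinned, and at most $C\theta\varphi_ve^{C\mu}$ in any case. For $\mu>\mu_0$, some neighbor is unpinned with probability at most $8\exp(-(\mu-\mu_0)^2/(2\sigma^2))$. Averaging over the neighbors therefore gives the bound $C\theta\varphi_v$ for every $\mu\in\M$.

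The marks of all but at most $25$ cells are jointly independent of the noise at $v$ and its neighbors. Summing over $v$, we obtain
\[
\PP(\mathcal N_Y)\le C\tau q\,p_0^{(q-25)/9}\sum_{v\text{ in }Y}\varphi_v .
\]
It follows that
\[
\sum_Ye^{|Y|}\PP(\mathcal N_Y)\le C\tau\sum_v\varphi_v\sum_{q\ge1}q\,(24e^2p_0^{1/9})^q\le C_2\log n .
\]

\emph{The total size.}
Let $s$ be the total number of cells in clusters that contain a cheap set. Distinct clusters have disjoint sets $Y^*$, and events $\mathcal N_Y$ with disjoint sets $Y^*$ are independent. Summing over all possible families of clusters gives
\[
\mathbb E\bigl[e^s\mathbf 1_{\mathrm{(S)}}\bigr]\le\prod_Y\bigl(1+e^{|Y|}\PP(\mathcal N_Y)\bigr)\le n^{C_2}.
\]
By Markov's inequality, the probability that (S) holds and $s>(C_2+3)\log n$ is at most $n^{-3}$. Finally, $|U|\le4\ell^2s$.
\end{proof}

\subsection{From Local to Global Optimality}

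We now assume the conclusions of Lemmas \ref{lem:fill} and \ref{lem:core} for all $\mu\in\M$. We also use the definition of pinned vertices at $\mu_1$. A vertex is unpinned at $\mu_1$ with probability $n^{-3/4+o(1)}$, and we assume that no two such vertices are adjacent. Together these assumptions fail with probability at most $n^{-1/2+o(1)}$. None of them involves $\Delta$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Let $x$ be $2Q\kappa$-optimal. Let $\mu_x$ be the largest decrease of $J$ under a unit step that increases $H$, or $0$ if no such step decreases $J$. If $\mu_x>0$, then $H(x)=\Delta$, and we let $v_0$ be a vertex where the maximum is attained.

We claim that no unit step lowers $J_{\mu_x}$, except possibly at a neighbor of $v_0$, where the decrease is at most $2\alpha$. For steps that increase $H$, this is the definition of $\mu_x$. Consider a step that decreases $H$. If $\mu_x=0$, the claim follows from $1$-optimality. If $\mu_x>0$ and the step is at $v\ne v_0$, combine it with the maximizing step and use $2$-optimality; the two steps interact only if $v$ and $v_0$ are adjacent, and then by at most $2\alpha$. At $v_0$ itself, the maximizing step leaves $J_{\mu_x}$ unchanged, so $x_{v_0}$ is optimal in that coordinate by convexity.

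\emph{Case 1: $\mu_x>\mu_1$.}
On the vertices pinned at $\mu_1$, both $x$ and every minimizer of $J_{\mu_x}$ agree with $\hat x$. The vertex $v_0$ is unpinned, so its neighbors are pinned. The unpinned vertices are pairwise nonadjacent, and $x$ is optimal for $J_{\mu_x}$ in each of their coordinates. Hence $x$ minimizes $J_{\mu_x}$. Since $H(x)=\Delta$, it solves \eqref{eq:P}.

\emph{Case 2: $\mu_x\le\mu_1$.}
Round $\mu_x$ down to $\mu\in\M$. Then $\mu(\Delta-H(x))=0$, and $x$ agrees with $\tilde x$ on all pinned vertices. Every filler not adjacent to $v_0$ satisfies the hypothesis of Lemma \ref{lem:fill}.

Take a piece $P_i$ from Lemma \ref{lem:pieces}. Applying $g_i$ changes $H$ by an integer $w$ with $|w|\le Q|P_i|$. Discard the fillers in or adjacent to $P_i$, and those adjacent to $v_0$. At least $Q\kappa$ of each type remain. If $w>0$, restore $H$ with $w$ lowering fillers. If $w<0$ and $\mu\ge\tau$, restore it with $|w|$ raising fillers. Otherwise use no fillers, so that $J$ changes by at most $\tau|w|$ more than $J_\mu$ does.

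In every case we obtain a feasible $y$ with $\|y-x\|_1\le2Q\kappa$ and
\[
0\le J(y)-J(x)\le J_\mu(x+g_i)-J_\mu(x)+Q\tau|P_i|.
\]
Put $d=|\{x\ne z\}|$. Summing over the pieces and using Lemma \ref{lem:pieces} and \eqref{eq:core}, we get
\[
4Q\tau(d-|U|)\le J_\mu(x)-J_\mu(z)\le2Q\tau d .
\]
Therefore $d\le2|U|$ and
\begin{equation}\label{eq:gap}
J_\mu(x)-J_\mu(z)\le4Q\tau|U|=o(1).
\end{equation}

A global optimum $x^*$ satisfies $J_\mu(x^*)\le J(x)+\mu\Delta=J_\mu(x)$. By \eqref{eq:core} and \eqref{eq:gap}, it also differs from $z$ on at most $2|U|$ vertices. Thus $\|x-x^*\|_1\le4Q|U|=O(\log n)$, which proves (i).

For (ii), apply Lemma \ref{lem:pieces} with $\mu=0$ to a nonoptimal $x$. Some $g_i$ improves $x$. Decomposing $g_i$ as in the proof of Theorem \ref{thm:worst} gives an improving connected move on at most $\kappa$ vertices. There are at most $2n\sum_{j\le\kappa}(4e)^j=n^{O(1)}$ such moves.
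\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Let $S=\{v_1,\dots,v_k\}$ be a horizontal path in the interior of the grid. Let $d_j$ count the neighbors of $v_j$ outside $S$, and put $a_j=f_{v_j}(1)+\sigma\xi_{v_j}+\alpha d_j$. Call $S$ a \emph{trap} if all partial sums $a_1+\dots+a_j$ lie in $(-\alpha,0)$ and every outside neighbor $u$ has $\sigma\xi_u>M+4\alpha$.

Revealing the noise one vertex at a time shows that $S$ is a trap with probability at least $p^{3k+2}$, for a constant $p\in(0,1)$. Choose $k=\Theta(\log n)$ so that this is at least $n^{-1/2}$. There are $\Omega(n/k)$ paths with disjoint neighborhoods, so a trap exists with probability at least $1-n^{-1}$.

Let $x$ minimize $J$ among points that vanish on a trap $S$ and on its neighbors. Then $J(x+\chi_S)<J(x)$. If $\|y-x\|_1<k$, then $y$ vanishes somewhere on $S$. Setting $y$ to zero on the outside neighbors does not increase $J$. Each level set of $y$ in $S$ is a union of proper subpaths. Each such subpath has $\sum a_j>-\alpha$ and cuts an edge of $S$, so it has positive cost at every level. Setting $y$ to zero on $S$ therefore does not increase $J$ either. Hence $J(y)\ge J(x)$.
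\end{proof}

\subsection{An Exact Algorithm for the Constrained Problem}

Choose $\M'\subset\M$ with $O(\sqrt{\log n})$ points so that each point of $\M$ is within $\eta$ of one of them. For each $\mu\in\M'$, assigning the stable values to the stable vertices gives a \emph{fixing}. One more fixing assigns $\hat x$ to the vertices pinned at $\mu_1$.

\begin{algorithm}[ht]
\caption{Exact Algorithm for Noisy Instances of \eqref{eq:P}}\label{alg}
\DontPrintSemicolon
\ForEach{fixing that uses budget at most $\Delta$}{
For each component of free vertices, tabulate its least cost for each exact budget use\;
Choose one entry per component, with least total cost within the remaining budget\;
}
\Return the best point found\;
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Apply the proof of (i) to a global optimum $x$. In Case 1, $x$ agrees with the last fixing. In Case 2, inequalities \eqref{eq:gap} and \eqref{eq:sharp} show that $x$ agrees with the fixing of a point of $\M'$ within $\eta$ of $\mu$. The algorithm is therefore correct. Stability is decided on a square of constant size, so each fixing takes $O(n)$ operations to compute.

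\emph{The tables.}
For a component with $s$ vertices, dynamic programming over planar separators \cite{LT} computes the table in $\exp(O(\sqrt s))$ operations. The components of the last fixing are single vertices. For any other fixing, let $T_K=\exp(C\sqrt q)$ if the cell $K$ lies in a cluster of $q<q_0$ cells, and let $T_K=0$ otherwise. Under (S), the work is at most $\sum_KT_K$.

A given cell lies in a cluster of size $q$ with probability at most $(24ep_0^{1/9})^q\le e^{-q}$, so $\mathbb ET_K=O(1)$. Also, $T_K\le n^{o(1)}$, and $T_K$ depends only on noise within distance $O(\log n)$ of $K$. The sum thus has variance at most $n^{1+o(1)}$. By Chebyshev's inequality, it is $O(n)$ for all fixings, except with probability $n^{-1+o(1)}$.

\emph{The selection.}
Each table $c_i(w)$ has integer weights in $[0,\omega]$, where $\omega=Q\kappa$. Sort the decreasing segments of the lower convex hulls of the tables, steepest first. Starting from weight $0$, take segments until one does not fit. If all fit, the result is optimal. Otherwise we obtain a feasible selection $\bar w$ with slack less than $\omega$, and a number $\nu>0$ such that each $\bar w_i$ minimizes $c_i(w)+\nu w$.

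Let $w^*$ be an optimal selection that differs from $\bar w$ in as few entries as possible. Put $T=\sum_i(w_i^*-\bar w_i)<\omega$. If $T\le0$, then $\bar w$ is optimal. Otherwise Lemma \ref{lem:lambert} splits the changes into blocks of size at most $2\omega$ with nonnegative sums. A block with sum zero could be undone without increasing the cost, so there are at most $T$ blocks. Hence at most $2\omega^2$ entries change.

A dynamic program that tracks the cumulative weight change in $[-2\omega^3,2\omega^3]$ now finds an optimal selection. The tables have $O(n)$ entries in total, so this takes $O(n\log^3n)$ operations per fixing. Summing over the fixings proves (iii). The failure probabilities in the four parts total less than $n^{-1/3}$.
\end{proof}

\section{Conclusion}

Under a volume or trust-region budget, the certificate of \cite{YLB} remains valid if up to $n$ connected moves may be combined, and this number is sharp. On noisy grids, optimality within radius $\Theta(\log n)$ already implies global optimality, and the constrained problem can be solved exactly in nearly linear time.

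The constants in Theorem \ref{thm:main} are very large, and we make no claim about practical running times. The center $\hat x$ must not depend on the noise. It remains open whether Theorem \ref{thm:main} holds at weak noise without \eqref{eq:var}, or for general convex $G_{uv}$. Assumptions (A) and (B) enter parts (i)--(iii) only through Proposition \ref{prop:stable}, so extending that proposition would settle both questions.

\begin{thebibliography}{99}
\bibitem{AHP} M. Aizenman, M. Harel, R. Peled. Exponential decay of correlations in the 2D random field Ising model. \emph{J. Stat. Phys.} 180 (2020), 304--331.
\bibitem{Aprile} M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. SODA 2025; arXiv:2407.09477.
\bibitem{BMMS} R. Baraldi, P. Manns, L. M\"osezahl, M. Severitt. Randomization and performance improvement for integer optimal control with total variation regularization. arXiv:2608.10624.
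\bibitem{DX} J. Ding, J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. \emph{Invent. Math.} 224 (2021); arXiv:1905.05651.
\bibitem{EW} F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms} 16 (2019).
\bibitem{GM} A. V. Goldberg, A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. STOC 1984.
\bibitem{HLPRW} T. Helmuth, H. Lee, W. Perkins, M. Ravichandran, Q. Wu. Approximation algorithms for the random-field Ising model. arXiv:2108.11889.
\bibitem{KS} V. Kolmogorov, A. Shioura. New algorithms for convex cost tension problem with application to computer vision. \emph{Discrete Optim.} 6 (2009).
\bibitem{Lambert} J.-L. Lambert. Une borne pour les g\'en\'erateurs des solutions enti\`eres positives d'une \'equation diophantienne lin\'eaire. \emph{C. R. Acad. Sci. Paris S\'er. I} 305 (1987).
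\bibitem{LT} R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9 (1980).
\bibitem{Lueker} G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In \emph{Applied Probability--Computer Science: The Interface}, Vol. 1, Birkh\"auser, 1982.
\bibitem{MS} P. Manns, M. Severitt. On discrete subproblems in integer optimal control with total variation regularization in two dimensions. arXiv:2403.09213.
\bibitem{Murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MSW} K. Murota, H. Saito, R. Weismantel. Optimality criterion for a class of nonlinear integer programs. \emph{Oper. Res. Lett.} 32 (2004), 468--472.
\bibitem{SM} M. Severitt, P. Manns. Efficient solution of discrete subproblems arising in integer optimal control with total variation regularization. arXiv:2206.01642.
\bibitem{YLB} D. Yang, S. Leyffer, M. Bakenhus. Augmentation algorithms for integer programs with total variation-like regularization. arXiv:2508.05822.
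\end{thebibliography}

\end{document}
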